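\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cc}{\mathsf{C}}
\newcommand{\Kc}{\mathsf{K}}
\newcommand{\Oo}{\mathsf{O}}
\newcommand{\Os}{\mathsf{O}^{\sharp}}
\newcommand{\Uf}{\mathcal{U}}
\newcommand{\Ub}{\overline{U}}
\newcommand{\Ut}{\widetilde{U}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\begin{center}
{\Large\textbf{Multilevel and Unbiased Estimation of Log-Normalization Constants\\ using Interacting Ensemble Kalman--Bucy Filters}}

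\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This article concerns multilevel estimation of the log-normalizing constant of a linear-Gaussian filtering model with the ensemble Kalman--Bucy filter (EnKBF). Ruzayqat, Chada and Jasra stated a mean square error of $\mathcal{O}(\epsilon^2)$ at a cost of $\mathcal{O}(\epsilon^{-2}\log(\epsilon)^2)$, for an ideal vanilla filter whose particles are independent and use the exact covariance recursion. We analyze the interacting filter, in both its vanilla and deterministic forms, with a cap on the sample covariance. We first prove their bound for this filter in every $\mathbb{L}_q$. This requires a correction to the quadrature of the likelihood, without which the bound fails even in the ideal case. We show that the variance term responsible for the logarithm is sharp. We then construct an antithetic estimator whose cost is $\mathcal{O}(\epsilon^{-2})$, and an unbiased estimator with both finite variance and finite expected cost. The time horizon is fixed, the signal need not be stable, and the constants depend on the dimension only through norms and traces of the model coefficients.
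\\\\
\noindent\textbf{Keywords}: Multilevel Monte Carlo, Ensemble Kalman--Bucy Filter, Normalizing Constant, Antithetic Coupling, Unbiased Estimation
\end{abstract}

\section{Introduction}\label{sec:intro}

In a filtering problem \cite{BC09} one observes a process $\{Y_t\}_{t\ge0}$ and seeks the conditional law of a hidden signal $\{X_t\}_{t\ge0}$. The normalizing constant (NC) of this law is the marginal likelihood of the data, on which model comparison and parameter estimation are based. We work with the linear-Gaussian model
\begin{equation}\label{eq:model}
dY_t=CX_t\,dt+R^{1/2}dV_t,\qquad dX_t=AX_t\,dt+Q^{1/2}dW_t,
\end{equation}
for which the NC is a functional of the Kalman--Bucy filter. In high dimension the Riccati equation of that filter is expensive, and the ensemble Kalman--Bucy filter (EnKBF) replaces its solution by the sample covariance of $N$ interacting particles \cite{BD23,DT18}. Crisan et al.\ \cite{CDJ22} used the EnKBF to estimate the log-NC, and bounded the error for particles evolving in continuous time.

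An implementation must also discretize time, and multilevel Monte Carlo (MLMC) \cite{Giles08,Hein01} reduces the resulting cost. It was applied to discrete-time ensemble filters in \cite{HLT16,HST20}, and the multi-index method of \cite{HST22} attains the cost $\mathcal{O}(\epsilon^{-2})$ for their expectations under assumed rates for the mixed differences. The multilevel EnKBF (MLEnKBF) is due to Chada, Jasra and Yu \cite{CJY22}, and a randomized version for filter expectations appears in \cite{ACJ23}.

The work closest to ours is that of Ruzayqat, Chada and Jasra \cite{RCJ22}. For the log-NC, with $N_l$ particles at step size $\Delta_l=2^{-l}$, their Theorem 3.1 bounds the mean square error (MSE) by
\begin{equation}\label{eq:old}
\Cc\Big(\sum_{l=0}^L\frac{\Delta_l}{N_l}+\sum_{l=1}^L\sum_{l'=1,\,l'\ne l}^L\frac{\Delta_l\Delta_{l'}}{N_lN_{l'}}+\Delta_L^2\Big),
\end{equation}
which gives an MSE of $\mathcal{O}(\epsilon^2)$ at a cost of $\mathcal{O}(\epsilon^{-2}\log(\epsilon)^2)$. As in \cite{CJY22}, the statement is for the vanilla variant and for an ideal i.i.d.\ system, which uses the covariance that the ensemble was introduced to approximate. The interacting estimator, the other variants and unbiased estimation are all posed as open problems in \cite{RCJ22}. We are not aware of a later bound for the interacting estimator that is uniform over the levels, or of an EnKBF estimator of the log-NC with cost $\mathcal{O}(\epsilon^{-2})$.

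\subsection{Contributions}
The following results hold for both the vanilla and the deterministic EnKBF.
\begin{itemize}
\item We prove \eqref{eq:old}, without the double sum and in every $\mathbb{L}_q$, for the interacting system with a capped covariance and a Milstein-type term in the likelihood (Theorem \ref{thm:ml}). This term is needed: with the quadrature of \cite{RCJ22} the last term of \eqref{eq:old} must be $\Delta_L$ (Proposition \ref{prop:bias}). The algorithm of \cite{RCJ22} with no modification is covered in probability.
\item We show that the first sum in \eqref{eq:old} is sharp (Proposition \ref{prop:lower}). Our main result, Theorem \ref{thm:main}, is for a new coupling which lowers the leading variance from $\Delta_l/N_l$ to $\Delta_l^2/N_l$, and the cost to $\mathcal{O}(\epsilon^{-2})$.
\item We obtain an estimator that is unbiased for the continuous-time log-NC given the data, with finite variance and finite expected cost (Theorem \ref{thm:unb}).
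\end{itemize}
Neither standing assumption of \cite{RCJ22}, stability of $A$ and a uniform bound on the discretized covariances, is used. The main technical step is a first-order expansion of the sample covariance, whose remainder changes by only $\mathcal{O}(\Delta_l^{1/2}/N)$ between consecutive levels.

\subsection{Outline}
Section \ref{sec:model} describes the filters and their couplings. Section \ref{sec:NC} defines the estimators and states the results, and Section \ref{sec:conc} discusses what remains open. All proofs are in the Appendix.

\section{Model and Background}\label{sec:model}
We fix notation for the Kalman--Bucy filter, and then turn to the discretized EnKBF and the coupling of two of its levels.

\subsection{Kalman--Bucy Filters}
In \eqref{eq:model} we have $(X_t,Y_t)\in\mathbb{R}^{d_x}\times\mathbb{R}^{d_y}$ and $Y_0=0$, and $(V,W)$ is a standard Brownian motion independent of $X_0\sim\mathcal{N}(\mathcal{M}_0,\mathcal{P}_0)$. The matrices $Q^{1/2},R^{1/2}$ are symmetric and $R$ is invertible. Set
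$$
H=R^{-1/2}C,\qquad S=H^\top H,\qquad y_t=R^{-1/2}Y_t,\qquad \mathscr{F}_t=\sigma(Y_s,\,s\le t).
$$
The conditional mean and covariance of $X_t$ given $\mathscr{F}_t$ solve
\begin{equation}\label{eq:kb}
d\mathcal{M}_t=A\mathcal{M}_tdt+\mathcal{P}_tH^\top d\nu_t,\qquad
\partial_t\mathcal{P}_t=\mathrm{Ricc}(\mathcal{P}_t):=A\mathcal{P}_t+\mathcal{P}_tA^\top-\mathcal{P}_tS\mathcal{P}_t+Q,
\end{equation}
where the innovation $\nu_t=y_t-\int_0^tH\mathcal{M}_sds$ is a standard $\mathscr{F}_t$-Brownian motion \cite{BC09}.

We write $|\cdot|$ for the Euclidean or Hilbert--Schmidt norm, $\|\cdot\|_{\op}$ for the operator norm, and $\|u\|_q=\EE[|u|^q]^{1/q}$. Expectations are over both the data and the simulation. We fix $T\in\mathbb{N}$ and
$$
\Kc\ \ge\ \max\{\|A\|_{\op},\ \|S\|_{\op},\ \tr Q,\ \tr\mathcal{P}_0,\ |\mathcal{M}_0|\}.
$$

\subsection{Ensemble Kalman--Bucy Filters}
On a grid of step $\Delta$, write $\delta u_k=u_{(k+1)\Delta}-u_{k\Delta}$ for the increments of a process $u$. At level $l\in\mathbb{N}_0$ the step is $\Delta_l=2^{-l}$, and the EnKBF with $N\ge2$ particles is
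\begin{equation}\label{eq:enkbf}
\xi^i_{k+1}=\xi^i_k+\Delta_lA\xi^i_k+Q^{1/2}\delta\overline{W}^i_k
+G_kH^\top\Big(\delta y_k-\Delta_lH[\theta\xi^i_k+(1-\theta)m_k]-\kappa\,\delta\overline{V}^i_k\Big).
\end{equation}
Here $(\xi_0^i,\overline{W}^i,\overline{V}^i)$ are independent copies of $(X_0,W,V)$, independent of $Y$, and
$$
m_k=\frac1N\sum_{i=1}^N\xi_k^i,\qquad \Ph_k=\frac1{N-1}\sum_{i=1}^N(\xi^i_k-m_k)(\xi^i_k-m_k)^\top .
$$
The vanilla filter \textbf{(F1)} has $(\kappa,\theta)=(1,1)$ and the deterministic filter \textbf{(F2)} has $(\kappa,\theta)=(0,\frac12)$.

In \cite{RCJ22} one has $G_k=\Ph_k$. The drift is then cubic in the particles, and explicit Euler schemes with superlinear drift can have diverging moments \cite{HJK11}. In the spirit of truncated Euler methods \cite{Mao15} we use the capped covariance
\begin{equation}\label{eq:cap}
G_k=\phi(\tr\Ph_k)\,\Ph_k,\qquad \phi(p)=\min\{1,(2-p/\rho)_+\}.
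\end{equation}
Thus $\tr G_k\le\rho$, and $G_k=\Ph_k$ unless $\tr\Ph_k>\rho$, in which case we call the cap \emph{active}. The threshold comes from a scalar recursion. Let
\begin{equation}\label{eq:rho}
\psi_\Delta(p)=\Kc(1+2p)+\Delta\Kc^2p(1+p)^2,\qquad r^l_0=\Kc,\qquad r^l_{k+1}=r^l_k+\Delta_l\psi_{\Delta_l}(r^l_k).
\end{equation}
The number $\rho_*=\sup_{l}r^l_{T/\Delta_l}$ is finite by Lemma \ref{lem:P}, and we fix any $\rho\ge\rho_*+1$.

\emph{Throughout, $\Cc$ denotes a finite constant that depends only on $(\Kc,T,\rho)$ and on the order $q$ of the moment considered.} Its value may change from line to line.

It is convenient to separate the mean from the covariance by the classical Helmert transformation; see \cite{DH23} for a similar reduction of ensemble filters. Take an orthogonal $N\times N$ matrix, with rows indexed by $0,\dots,n:=N-1$, whose row $0$ is $N^{-1/2}(1,\dots,1)$. Apply it in the particle index to $(\xi^i_k-\mathcal{M}_0)_i$ and to $(\overline{W}^i,\overline{V}^i)_i$, and call the results $(x_k^i)_{i=0}^n$ and $(B^i)_{i=0}^n$. The \emph{inputs} $\omega^i=(x^i_0,B^i)$ are i.i.d., with $x_0^i\sim\mathcal{N}(0,\mathcal{P}_0)$ independent of the standard Brownian motion $B^i$. With
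$$
a(G)=A-\theta GS,\qquad \sigma(G)=[\,Q^{1/2},\ -\kappa GH^\top],
$$
the system \eqref{eq:enkbf} becomes
\begin{align}
x^i_{k+1}&=(I+\Delta_la(G_k))x^i_k+\sigma(G_k)\delta B^i_k\quad(1\le i\le n),\qquad \Ph_k=\frac1n\sum_{i=1}^nx^i_k(x^i_k)^\top,\label{eq:x}\\
m_{k+1}&=m_k+\Delta_lAm_k+G_kH^\top(\delta y_k-\Delta_lHm_k)+N^{-1/2}\sigma(G_k)\delta B^0_k,\label{eq:m}
\end{align}
with $m_0=\mathcal{M}_0+N^{-1/2}x^0_0$. In particular $(G_k)$ is a function of $\omega^{1:n}$, and is independent of $(Y,\omega^0)$. The i.i.d.\ counterpart of \eqref{eq:x}, which we use only in the analysis, is
\begin{equation}\label{eq:z}
z^i_{k+1}=(I+\Delta_la(P^l_k))z^i_k+\sigma(P^l_k)\delta B^i_k,\qquad z_0^i=x_0^i,\qquad P^l_k=\EE[z^i_k(z^i_k)^\top].
\end{equation}

\subsection{Multilevel EnKBFs}\label{sec:coupling}
For $l\ge1$, the coupling of \cite{CJY22} runs a \emph{fine} system at level $l$ and a \emph{coarse} system at level $l-1$ from the same inputs. We mark them by superscripts $f$ and $c$. Following Giles and Szpruch \cite{GS14} we also use an \emph{antithetic} system, marked by the superscript $a$. It is \eqref{eq:x} at level $l$ with $\delta B^i_{2k}$ and $\delta B^i_{2k+1}$ exchanged for all $i,k$. The exchange preserves the law of the inputs and leaves the coarse increments unchanged, so $(G^a,G^c,Y)$ has the law of $(G^f,G^c,Y)$.

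As in \cite{RCJ22}, one time step of one particle costs one unit. A step of a mean recursion with a given matrix $G$ also costs one unit. For dense matrices each of these takes $\mathcal{O}((d_x+d_y)^2)$ operations, including the particle's share in forming $G_k$. We assume that $Y$ can be read at dyadic times.

\section{Normalizing Constant Estimation}\label{sec:NC}
We start with the discretization of the log-NC. We then treat the single-level and multilevel estimators, which leads to the antithetic estimator of Theorem \ref{thm:main} and to its unbiased version.

\subsection{Normalizing Constants}
The log-NC is given by (see \cite[Section 3.1]{CDJ22})
\begin{equation}\label{eq:U}
\Ub_T=\int_0^T\langle H\mathcal{M}_s,dy_s\rangle-\frac12\int_0^T|H\mathcal{M}_s|^2ds .
\end{equation}
For a path $\Gamma$ of symmetric matrices on $[0,T]$ and a \emph{data level} $j\in\mathbb{N}_0$, define on the grid of step $\Delta_j$
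\begin{align}
\mu_{k+1}&=\mu_k+\Delta_jA\mu_k+\Gamma(k\Delta_j)H^\top(\delta y_k-\Delta_jH\mu_k),\qquad \mu_0=\mathcal{M}_0,\label{eq:mu}\\
\Upsilon_j(\Gamma)&=\frac12\sum_{k<T/\Delta_j}\Big\{\langle H^\top\delta y_k,\Gamma(k\Delta_j)H^\top\delta y_k\rangle-\Delta_j\tr(S\Gamma(k\Delta_j))\Big\},\label{eq:ups}\\
\Uf_j(\Gamma)&=\sum_{k<T/\Delta_j}\Big\{\langle H\mu_k,\delta y_k\rangle-\frac{\Delta_j}2|H\mu_k|^2\Big\}+\Upsilon_j(\Gamma).\label{eq:Uj}
\end{align}
A sequence of matrices on a grid, when used as $\Gamma$, stands for its \emph{piecewise linear} interpolant. The term $\Upsilon_j$ is a Milstein correction. As for commutative noise \cite{KP92} it needs no L\'evy areas, because $H\Gamma H^\top$ is symmetric.

Let $\Ut^l_T=\Uf_l(P^l)$ and $\Ub^l_T=\Ut^l_T-\Upsilon_l(P^l)$. The latter is the discretization used in \cite{RCJ22}.

\begin{proposition}\label{prop:bias}
For any $q\ge2$ and $l\in\mathbb{N}_0$, $\|\Ut^l_T-\Ub_T\|_q\le\Cc\Delta_l$ and $\|\Ub^l_T-\Ub_T\|_q\le\Cc\Delta_l^{1/2}$. Moreover
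\begin{equation}\label{eq:sharp}
\lim_{l\to\infty}\Delta_l^{-1}\EE\big[|\Ub^l_T-\Ub_T|^2\big]=\frac12\int_0^T|H\mathcal{P}_tH^\top|^2dt,
\end{equation}
and the limit is positive whenever $\tr(SQ)>0$.
\end{proposition}

\begin{rem}
For fixed $L$, the ideal estimator of \cite{RCJ22} converges in probability to $\Ub^L_T$ as $\min_lN_l\to\infty$. By Fatou's lemma, \eqref{eq:old} would give $\EE[|\Ub^L_T-\Ub_T|^2]\le\Cc\Delta_L^2$, which contradicts \eqref{eq:sharp}. Hence in Lemma B.4 and Theorem 3.1 of \cite{RCJ22} the squared step size has to be replaced by the step size. An example meeting the assumptions made there is the scalar model $A=-1$, $C=R=1$, $Q=\mathcal{P}_0=1/8$, in which $P^l_k\le1/2$ for all $k,l$. The order of the multilevel cost given there is recovered by doubling $L$.
\end{rem}

\subsection{Single-level EnKBF}
From the interacting system \eqref{eq:enkbf}--\eqref{eq:cap} we form
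$$
\Ub^{N,l}_T=\sum_{k<T/\Delta_l}\Big\{\langle Hm_k,\delta y_k\rangle-\frac{\Delta_l}2|Hm_k|^2\Big\},\qquad \Ut^{N,l}_T=\Ub^{N,l}_T+\Upsilon_l(G).
$$
The next result is a propagation of chaos bound that is uniform in the level.

\begin{proposition}\label{prop:sl}
For any $q\ge2$, $l\in\mathbb{N}_0$ and $N\ge2$,
$$
\|\Ut^{N,l}_T-\Ut^l_T\|_q+\|\Ub^{N,l}_T-\Ub^l_T\|_q\le\Cc N^{-1/2},\qquad
\mathbb{P}\Big(\max_{k\le T/\Delta_l}\tr\Ph_k>\rho\Big)\le\Cc N^{-q}.
$$
\end{proposition}
Together with Proposition \ref{prop:bias}, it shows that $\Ut^{N,l}_T$ attains an MSE of $\mathcal{O}(\epsilon^2)$ at a cost of $\mathcal{O}(\epsilon^{-3})$.

\subsection{Multilevel EnKBF}
From now on any term of level $-1$ is zero. Using independent inputs for different $l$, and the fine and coarse systems within each bracket, set
$$
\Ut^{ML}_T=\sum_{l=0}^L\big[\Ut^{N_l,l}_T-\Ut^{N_l,l-1}_T\big],\qquad \Ub^{ML}_T=\sum_{l=0}^L\big[\Ub^{N_l,l}_T-\Ub^{N_l,l-1}_T\big].
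$$

\begin{theorem}\label{thm:ml}
For any $q\ge2$ there exists a $\Cc<+\infty$ such that for any $(L,N_{0:L})\in\mathbb{N}\times\{2,3,\dots\}^{L+1}$,
$$
\|\Ut^{ML}_T-\Ub_T\|_q^2\le\Cc\Big(\sum_{l=0}^L\frac{\Delta_l}{N_l}+\Delta_L^2\Big),\qquad
\|\Ub^{ML}_T-\Ub_T\|_q^2\le\Cc\Big(\sum_{l=0}^L\frac{\Delta_l}{N_l}+\Delta_L\Big).
$$
\end{theorem}

Take $N_l=1+\lceil\epsilon^{-2}(L+1)\Delta_l\rceil$, with $L=\lceil\log_2\epsilon^{-1}\rceil$ for the first estimator and twice that for the second. Both errors are then $\mathcal{O}(\epsilon)$ at a cost of $\mathcal{O}(\epsilon^{-2}\log(\epsilon)^2)$.

\begin{rem}
By Proposition \ref{prop:sl}, $\Ub^{ML}_T$ coincides with the uncapped estimator of \cite{RCJ22} outside an event of probability at most $\Cc\sum_lN_l^{-q}$. With the choices above this is $\mathcal{O}(L^{-q})$, so the unmodified estimator has error $\mathcal{O}(\epsilon)$ in probability. All our results also hold for a hierarchy that starts at a level $l_*>0$. The supremum defining $\rho_*$ is then over $l\ge l_*$, and $\Cc$ depends on $l_*$.
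\end{rem}

The variance term in Theorem \ref{thm:ml} cannot be improved.

\begin{proposition}\label{prop:lower}
Suppose that $\tr(SQ)>0$. There is an $l_0\in\mathbb{N}$, depending only on $(\Kc,T,\rho)$ and $\tr(SQ)$, such that for any $L\ge l_0$ and $N_{0:L}$, both $\Ut^{ML}_T$ and $\Ub^{ML}_T$ have an MSE of at least
$$
\frac{T\tr(SQ)}{8}\sum_{l=l_0}^L\frac{\Delta_l}{N_l}.
$$
\end{proposition}
By the Cauchy--Schwarz inequality, the MSE times the cost $\sum_lN_l/\Delta_l$ is at least a constant multiple of $(L-l_0+1)^2$. So when $L$ is proportional to $|\log\epsilon|$, no allocation of particles removes the logarithm.

\subsection{Antithetic Multilevel EnKBF}
The variance $\Delta_l/N_l$ comes from iterated integrals of the particle noise against the data. The method of \cite{GS14} would cancel them by exchanging the increments of \emph{all} the driving noises, which is not possible here because $Y$ is given. We exchange only the particle noise. Averaged over the two orders, the fine covariance at a midpoint is close to the linear interpolant of the coarse one. We therefore interpolate the covariances linearly, drop the noise from the mean, and run the three means on a common data grid. A mean is a single vector, so this grid can be the finest one.

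For inputs $\omega^{1:n}$, with $G^f,G^a,G^c$ computed from \eqref{eq:cap} and \eqref{eq:x}, define
\begin{equation}\label{eq:D}
\mathcal{D}^{l,j}(\omega^{1:n})=\tfrac12\Uf_j(G^f)+\tfrac12\Uf_j(G^a)-\Uf_j(G^c),\qquad l\ge1.
\end{equation}
For $l=0$ set $\mathcal{D}^{0,j}(\omega^{1:n})=\Uf_j(G)$, with $G$ computed at level $0$. The estimator is given in Algorithm \ref{alg:main}. It does not use $P^l$ or $\mathcal{P}$.

\begin{algorithm}[h!]
\caption{Antithetic Multilevel Estimation of Log-Normalizing Constants}\label{alg:main}
\begin{enumerate}
\item \textbf{Input:} A target level $L\in\mathbb{N}$, sizes $N_{0:L}\in\mathbb{N}^{L+1}$, and the data on the grid of step $\Delta_L$.
\item \textbf{Iterate:} Independently for $l\in\{0,\dots,L\}$, draw inputs $\omega_l^{1:N_l}$. Run \eqref{eq:x} with $n=N_l$ to obtain $G^f,G^a,G^c$ (a single system if $l=0$). Evaluate \eqref{eq:D} with $j=L$ by means of \eqref{eq:mu}--\eqref{eq:Uj}.
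\item \textbf{Output:} $\displaystyle U^{A}_T=\sum_{l=0}^L\mathcal{D}^{l,L}(\omega_l^{1:N_l})$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
For any $q\ge2$ there exists a $\Cc<+\infty$ such that for any $(L,N_{0:L})\in\mathbb{N}\times\mathbb{N}^{L+1}$,
$$
\|U^A_T-\Ub_T\|_q^2\le\Cc\Bigg(\sum_{l=0}^L\frac{\Delta_l^2}{N_l}+\Big(\sum_{l=0}^L\frac{\Delta_l^{1/2}}{N_l}\Big)^2+\Delta_L^2\Bigg).
$$
In particular, for $\epsilon\in(0,1)$, the choice $L=\lceil\log_2\epsilon^{-1}\rceil$ and $N_l=\lceil\epsilon^{-2}\Delta_l^{3/2}\rceil$ gives $\|U^A_T-\Ub_T\|_q\le\Cc\epsilon$ at a cost of at most $\Cc\epsilon^{-2}$.
\end{theorem}

\begin{rem}
This is the canonical Monte Carlo rate. We do not claim it is optimal among all algorithms: in a fixed small dimension it is cheaper to solve the Riccati equation. A dense Riccati step, however, takes of order $d_x^3$ operations, whereas a unit of cost is quadratic in the dimension and $\Cc$ depends on the model only through $\Kc$.
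\end{rem}

\subsection{Unbiased EnKBF}
To remove the bias we use the single-term randomization of Rhee and Glynn \cite{RG15} (see also \cite{McL11}). We randomize both the level and the ensemble size, as in \cite{ACJ23,JLY22}, and couple sizes by splitting the ensemble in halves, as in \cite{HT18,HST20}. The smallest ensemble at level $l$ will have about $\Delta_l^{-1/2}$ members.

For $n$ a power of two, write $\mathcal{D}^l(\omega^{1:n})=\mathcal{D}^{l,\,l+\log_2n}(\omega^{1:n})$. For $(l,p)\in\mathbb{N}_0^2$ and $n=n_{l,p}:=2^{\lceil l/2\rceil+p}$, set
$$
\Xi_{l,p}=\begin{cases}\mathcal{D}^l(\omega^{1:n}),&p=0,\\[2pt]
\mathcal{D}^l(\omega^{1:n})-\frac12\mathcal{D}^l(\omega^{1:n/2})-\frac12\mathcal{D}^l(\omega^{n/2+1:n}),&p\ge1.\end{cases}
$$
Draw $(l,p)$ with probability $\pi_{l,p}\propto2^{-7l/4-3p/2}$, independently of everything else, and return $U^{\star}_T=\Xi_{l,p}/\pi_{l,p}$.

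\begin{theorem}\label{thm:unb}
We have $\EE[U^\star_T\,|\,\mathscr{F}_T]=\Ub_T$ almost surely, $\EE[|U^\star_T|^2]\le\Cc$, and the expected cost of $U_T^\star$ is at most $\Cc$.
\end{theorem}
The average of $\lceil\epsilon^{-2}\rceil$ copies, independent given the data, thus has MSE $\mathcal{O}(\epsilon^2)$ and expected cost $\mathcal{O}(\epsilon^{-2})$.

\section{Conclusion}\label{sec:conc}
We have bounded the error of the interacting MLEnKBF estimator of the log-NC uniformly over the levels, and shown that its variance rate is sharp. A different coupling brought the cost down to $\mathcal{O}(\epsilon^{-2})$ and gave an unbiased estimator at the same rate.

Several questions remain. Our constants grow quickly with $T$, and it would be useful to match the time dependence that \cite{CDJ22} obtains in continuous time under stability conditions. For the uncapped scheme we have bounds only in probability. We have not treated the deterministic-transport variant, which needs control of the inverse sample covariance. Finally, Algorithm \ref{alg:main} relies on the covariance being independent of the data, which is special to linear models, and we have not tested it numerically.

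\section*{Appendix}
\appendix

\section{Analysis for Discretized Kalman--Bucy Filter}\label{app:A}
This appendix deals with the discretization bias. Appendix \ref{app:B} expands the coupled sample covariances, and Appendix \ref{app:C} transfers the expansion to the log-NC and proves the theorems.

We use two standard inequalities. For $q\ge2$ there is a $c_q$, depending only on $q$, such that for martingale differences $d_k$ in a Hilbert space, a standard Brownian motion $B$, and a progressively measurable Hilbert--Schmidt integrand $g$,
\begin{equation}\label{eq:bdg}
\Big\|\sum_kd_k\Big\|_q\le c_q\Big(\sum_k\|d_k\|_q^2\Big)^{1/2},\qquad
\Big\|\sup_{r\le t}\Big|\int_0^rg_sdB_s\Big|\Big\|_q\le c_q\Big(\int_0^t\|g_s\|_q^2ds\Big)^{1/2}.
\end{equation}
These are the Burkholder \cite{Burk88} and Burkholder--Davis--Gundy \cite[Chapter 4]{DZ14} inequalities, each followed by Minkowski's inequality. With $g$ constant, the second gives $\|u\|_q\le c_q\|u\|_2$ for centered Gaussian $u$. We also use $|MM'|\le\|M\|_{\op}|M'|\le|M||M'|$, and $|M|\le\tr M$ for $M\succeq0$. In particular $\|a(G)\|_{\op}+|\sigma(G)|\le\Cc$ when $|G|\le\rho$.

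We write $u=\Oo(\alpha)$ if $\|u\|_q\le\Cc\alpha$ for \emph{every} $q\ge2$, uniformly over times in $[0,T]$ when $u$ is a process. By H\"older's inequality these orders multiply. Finally, set
$$
\mathcal{K}_\Delta(G)M=a(G)M+Ma(G)^\top+\Delta\,a(G)Ma(G)^\top,\qquad F_\Delta(G,M)=\mathcal{K}_\Delta(G)M+\sigma(G)\sigma(G)^\top .
$$
For $M\succeq0$ and $c\in[0,1]$ we have $\kappa c^2-2\theta c\le0$ and $\|a(cM)\|_{\op}\le\Kc(1+\tr M)$, so that
\begin{equation}\label{eq:trace}
\begin{aligned}
\tr F_\Delta(cM,M)&=2\tr(AM)+\tr Q+(\kappa c^2-2\theta c)\tr(MSM)+\Delta\tr\big(a(cM)Ma(cM)^\top\big)\\
&\le\psi_\Delta(\tr M).
\end{aligned}
\end{equation}

\begin{lem}\label{lem:P}
We have $\rho_*<\infty$. For any $l\in\mathbb{N}_0$, $k\le T/\Delta_l$ and $t\le T$,
$$
\tr P^l_k\le r^l_k\le\rho_*,\qquad \tr\mathcal{P}_t\le\rho_*,\qquad|\partial_t\mathcal{P}_t|\le\Cc,\qquad|P^l_k-\mathcal{P}_{k\Delta_l}|\le\Cc\Delta_l .
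$$
\end{lem}
\begin{proof}
Write $\Delta=\Delta_l$ and $\rho_0=\Kc(1+T)e^{(2\Kc+1)T}$. If $\Delta\Kc^2(1+\rho_0)^2\le1$, then $\psi_\Delta(p)\le\Kc+(2\Kc+1)p$ on $[0,\rho_0]$, and induction gives $r_k^l\le\Kc(1+k\Delta)e^{(2\Kc+1)k\Delta}\le\rho_0$. Only finitely many levels remain, so $\rho_*<\infty$.

From \eqref{eq:z} and $2\theta-\kappa=1$,
\begin{equation}\label{eq:Prec}
P^l_{k+1}=P^l_k+\Delta F_\Delta(P^l_k,P^l_k)=P^l_k+\Delta\,\mathrm{Ricc}(P^l_k)+\Delta^2a(P^l_k)P^l_ka(P^l_k)^\top .
\end{equation}
As $\psi_\Delta$ is increasing, \eqref{eq:trace} gives $\tr P^l_k\le r^l_k$. Also $\partial_t\tr\mathcal{P}_t\le\Kc(1+2\tr\mathcal{P}_t)$, so $\tr\mathcal{P}_t\le\rho_0$. On $\{|M|\le\max(\rho_0,\rho_*)\}$ the map $\mathrm{Ricc}$ is bounded and Lipschitz with constant $\Cc$. Hence $|\partial_t\mathcal{P}_t|\le\Cc$, and both $P^l_k$ and $\mathcal{P}_{k\Delta}$ satisfy the Euler recursion for $\mathrm{Ricc}$ up to an error $\Cc\Delta^2$ per step. Gr\"onwall's lemma gives the last bound, and letting $l\to\infty$ gives $\tr\mathcal{P}_t\le\rho_*$.
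\end{proof}

It follows from \eqref{eq:kb} and \eqref{eq:bdg} that $\mathcal{M}=\Oo(1)$ and $\mathcal{M}_t-\mathcal{M}_s=\Oo(|t-s|^{1/2})$. Integrals against $y$ are always taken in a filtration that contains $\mathscr{F}_t$ and in which $\nu$ is a Brownian motion. Since $dy=d\nu+H\mathcal{M}dt$,
\begin{equation}\label{eq:dy}
\Big\|\int_s^tg_r\,dy_r\Big\|_q\le\Cc\Big(\int_s^t\|g_r\|_{2q}^2dr\Big)^{1/2}.
\end{equation}
Let $\tau_j(t)=\lfloor t/\Delta_j\rfloor\Delta_j$ and $\tau_\infty(t)=t$. Extended as step functions of time, most of our recursions take the form
\begin{equation}\label{eq:lin}
u_t=u_0+\int_0^{\tau(t)}\big\{(\mathcal{A}_su_s+b_s)ds+g_sdB_s+g'_sdy_s\big\},\qquad \|\mathcal{A}_s\|_{\op}\le\Cc\ \text{ surely},
\end{equation}
with $\tau=\tau_j$ and progressively measurable coefficients. We call $(u_0,b,g,g')$ the \emph{forcing}. We denote by $\tilde u_t$ the right side of \eqref{eq:lin} with upper limit $t$, so that $u_t=\tilde u_{\tau(t)}$.

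\begin{lem}\label{lem:lin}
If the forcing in \eqref{eq:lin} is $\Oo(\alpha)$, then $u=\Oo(\alpha)$ and $\tilde u_t-\tilde u_s=\Oo(\alpha|t-s|^{1/2})$.
\end{lem}
\begin{proof}
Gr\"onwall's lemma, applied pathwise, gives $\sup_t|\tilde u_t|\le\Cc\sup_t|u_0+\int_0^t(b\,ds+g\,dB+g'dy)|$. Substitute $dy=d\nu+H\mathcal{M}ds$ and use \eqref{eq:bdg}. The bound on the increments then follows from \eqref{eq:bdg} and \eqref{eq:dy}.
\end{proof}

With $\tau=\tau_j$, the definitions \eqref{eq:mu}--\eqref{eq:Uj} can be written as
\begin{equation}\label{eq:intform}
\begin{gathered}
\mu_t=\mathcal{M}_0+\int_0^{\tau(t)}\big\{(A-\Gamma(\tau(s))S)\mu_sds+\Gamma(\tau(s))H^\top dy_s\big\},\qquad \eta_s:=\Gamma(\tau(s))H^\top(y_s-y_{\tau(s)}),\\
\Upsilon_j(\Gamma)=\int_0^T\langle H\eta_s,dy_s\rangle,\qquad
\Uf_j(\Gamma)=\int_0^T\langle H(\mu_s+\eta_s),dy_s\rangle-\frac12\int_0^T|H\mu_s|^2ds .
\end{gathered}
\end{equation}
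The formula for $\Upsilon_j$ is It\^o's formula together with the symmetry of $H\Gamma H^\top$. We use \eqref{eq:intform} to define $\Uf_\infty$, so that $\Upsilon_\infty=0$ and $\Ub_T=\Uf_\infty(\mathcal{P})$. Applying \eqref{eq:dy} twice gives
\begin{equation}\label{eq:upsbound}
\eta=\Oo(\alpha\Delta_j^{1/2})\ \text{ and }\ \Upsilon_j(\Gamma)=\Oo(\alpha\Delta_j^{1/2}),\qquad\text{if $\Gamma=\Oo(\alpha)$ is independent of $Y$.}
\end{equation}

\begin{lem}\label{lem:func}
Let $\Gamma,\Gamma'$ be deterministic Lipschitz paths of symmetric matrices with $|\Gamma|,|\Gamma'|\le\rho$.
\begin{enumerate}
\item[(i)] For $j\le\infty$, the corresponding means satisfy $\mu-\mu'=\Oo(\sup|\Gamma-\Gamma'|)$, and $\Uf_j(\Gamma)-\Uf_j(\Gamma')=\Oo(\sup|\Gamma-\Gamma'|)$.
\item[(ii)] For $j<\infty$, $\Uf_j(\Gamma)-\Uf_\infty(\Gamma)=\Oo(\gamma\Delta_j)$, where $\gamma=1+(\int_0^T|\partial_t\Gamma|^2dt)^{1/2}$.
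\end{enumerate}
\end{lem}
\begin{proof}
All the means are $\Oo(1)$ by Lemma \ref{lem:lin}. Write $\Gamma_\tau$ for $\Gamma(\tau(s))$. The difference $\mu-\mu'$ solves \eqref{eq:lin} with $\mathcal{A}=A-\Gamma_\tau S$ and forcing $(\Gamma_\tau-\Gamma'_\tau)H^\top(dy-H\mu'ds)$. Part (i) follows from Lemma \ref{lem:lin}, \eqref{eq:dy} and \eqref{eq:upsbound}.

For (ii), let $\Delta=\Delta_j$ and $\eta^\circ_s=\Gamma_\tau H^\top(\nu_s-\nu_{\tau(s)})$, so that $\eta=\eta^\circ+\Oo(\Delta)$. Let $M_s$ be an $\mathscr{F}_{\tau(s)}$-measurable matrix with $\|M\|_{\op}=\Oo(1)$. The integrals of $M\eta^\circ$ over successive grid cells are martingale differences of order $\Oo(\Delta^{3/2})$, and there are at most $T/\Delta$ of them. By \eqref{eq:bdg},
\begin{equation}\label{eq:key}
\int_0^tM_s\eta_sds=\Oo(\Delta).
\end{equation}
Let $\mu^\infty$ be the mean for $j=\infty$ and $u=\mu^\infty-\tilde\mu$. Then
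$$
u_t=\int_0^t(A-\Gamma_\tau S)u_sds+\int_0^t(A-\Gamma_\tau S)(\tilde\mu_s-\mu_s)ds+\int_0^t(\Gamma(s)-\Gamma_\tau)H^\top(dy_s-H\mu_s^\infty ds).
$$
Since $\tilde\mu-\mu=\eta+\Oo(\Delta)$, the second term is $\Oo(\Delta)$ by \eqref{eq:key}. The third is $\Oo(\gamma\Delta)$ by \eqref{eq:dy} and $\int_0^T|\Gamma(s)-\Gamma_\tau|^2ds\le\gamma^2\Delta^2$. Gr\"onwall's lemma gives $u=\Oo(\gamma\Delta)$, and hence $\mu^\infty=\mu+\eta+\Oo(\gamma\Delta)$. The $dy$ integrals in $\Uf_\infty(\Gamma)$ and $\Uf_j(\Gamma)$ therefore differ by $\Oo(\gamma\Delta)$. For the $ds$ integrals, as $\mu^\infty$ and $\mu+\eta$ are $\Oo(1)$,
$$
|H\mu^\infty|^2-|H\mu|^2=2\langle S\mu,\eta\rangle+|H\eta|^2+\Oo(\gamma\Delta).
$$
Here $|H\eta|^2=\Oo(\Delta)$, and the first term integrates to $\Oo(\Delta)$ by \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
By Lemmas \ref{lem:P} and \ref{lem:func}, $\Uf_l(P^l)=\Uf_l(\mathcal{P})+\Oo(\Delta_l)=\Ub_T+\Oo(\Delta_l)$. With \eqref{eq:upsbound} this gives $\Ub_T-\Ub^l_T=\Upsilon_l(\mathcal{P})+\Oo(\Delta_l)$, and both bounds follow.

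Take $\Gamma=\mathcal{P}$ and $j=l$ in the preceding proof. By \eqref{eq:key} and $\mathcal{M}_s-\mathcal{M}_{\tau(s)}=\Oo(\Delta_l^{1/2})$ we have $\int_0^T\langle S\mathcal{M}_s,\eta_s\rangle ds=\Oo(\Delta_l)$. Hence $\Upsilon_l(\mathcal{P})=\int_0^T\langle H\eta^\circ_s,d\nu_s\rangle+\Oo(\Delta_l)$. By the It\^o isometry the last integral has second moment $\frac12\Delta_l^2\sum_k|H\mathcal{P}_{k\Delta_l}H^\top|^2$, which proves \eqref{eq:sharp}. If the limit is zero then $H\mathcal{P}_t=0$ on $[0,T]$, and \eqref{eq:kb} gives $HQH^\top=0$, that is, $\tr(SQ)=0$.
\end{proof}

\section{Analysis for Coupled Sample Covariances}\label{app:B}
Fix $l\ge1$ and $n\ge1$, and put $h=\Delta_l$. A symbol $u$ without a superscript now stands for the pair $(u^f,u^c)$, and an equation for $u$ means one equation for each member. Thus $\Delta=(h,2h)$, $\tau=(\tau_l,\tau_{l-1})$ and $P=(P^l,P^{l-1})$. Sequences are extended as step functions of time.

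We write $u=\Os(\alpha)$ if both members are $\Oo(\alpha)$ and, for every $q\ge2$,
$$
\|u^f_s-u^c_t\|_q\le\Cc\alpha\,(h+|s-t|)^{1/2},\qquad s,t\in[0,T].
$$
Coefficients such as $a(G)$ and $\mathcal{A}$ are measured in the operator norm. The pairs $\Delta$, $P$ and $(\mathcal{M},\mathcal{M})$ are $\Os(1)$.

\begin{lem}\label{lem:rules}
\begin{enumerate}
\item[(i)] Let $u$ be $\Oo(\alpha)$ and $\Os(\alpha')$, and let $v$ be $\Oo(\beta)$ and $\Os(\beta')$. Then any bilinear product $uv$ of norm at most $\Cc$ is $\Os(\alpha'\beta+\alpha\beta')$. In particular $\Os(\alpha)\Os(\beta)=\Os(\alpha\beta)$.
\item[(ii)] A pair that is $\Oo(\alpha h^{1/2})$ is $\Os(\alpha)$. The property $\Os(\alpha)$ persists if each member, at each time $t$, is replaced by a deterministic convex combination of its values at times within $4h$ of $t$.
\item[(iii)] Let both members of $u$ solve \eqref{eq:lin}, with the same $u_0$ and $B$, and with $\tau^f,\tau^c\in\{\tau_j:l-1\le j\le\infty\}$. If $\mathcal{A}=\Os(1)$ and the forcing is $\Os(\alpha)$, then $u=\Os(\alpha)$.
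\end{enumerate}
\end{lem}
\begin{proof}
For (i), apply H\"older's inequality to $u^f_sv^f_s-u^c_tv^c_t=(u^f_s-u^c_t)v^f_s+u^c_t(v^f_s-v^c_t)$. Part (ii) is the triangle inequality.

For (iii), Lemma \ref{lem:lin} gives $u=\Oo(\alpha)$ and $\tilde u-u=\Oo(\alpha h^{1/2})$. Therefore
$$
\mathcal{A}^fu^f-\mathcal{A}^cu^c=\mathcal{A}^f(u^f-u^c)+(\mathcal{A}^f-\mathcal{A}^c)u^c=\mathcal{A}^f(\tilde u^f-\tilde u^c)+\Oo(\alpha h^{1/2}).
$$
So $\tilde u^f-\tilde u^c$ solves \eqref{eq:lin} with $\tau=\tau_\infty$ and forcing $\Oo(\alpha h^{1/2})$, and is itself $\Oo(\alpha h^{1/2})$. The increment bound of Lemma \ref{lem:lin} covers unequal times.
\end{proof}

Collect the particles in the matrices $\bx=n^{-1/2}[x^1,\dots,x^n]$ and $\bz=n^{-1/2}[z^1,\dots,z^n]$, and let $\bB=[B^1,\dots,B^n]$. Then $\Ph=\bx\bx^\top$, $\tr\Ph=|\bx|^2$, and
\begin{equation}\label{eq:bx}
\bx_t=\bx_0+\int_0^{\tau(t)}\big\{a(G_s)\bx_sds+n^{-1/2}\sigma(G_s)d\bB_s\big\}.
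\end{equation}
The linear map $\mathbf{b}\mapsto n^{-1/2}\sigma\mathbf{b}$ has Hilbert--Schmidt norm $|\sigma|$, whatever the value of $n$. Define
$$
\check\bx_s=(I+\Delta a(G_s))\bx_s+n^{-1/2}\sigma(G_s)(\bB_s-\bB_{\tau(s)}),
$$
and define $\check\bz$ in the same way from $(\bz,P)$. It\^o's formula for $\check\bx\check\bx^\top$ on each grid cell gives
\begin{equation}\label{eq:Ph}
\Ph_t=\Ph_0+\int_0^{\tau(t)}\big\{F_\Delta(G_s,\Ph_s)ds+n^{-1/2}\mathsf{g}(\check\bx_s,\sigma(G_s))d\bB_s\big\},
\end{equation}
where $\mathsf{g}(\bx,\sigma)\mathbf{b}=\sigma\mathbf{b}\bx^\top+\bx\mathbf{b}^\top\sigma^\top$. Both the map $\mathsf{g}(\bx,\sigma)$ and the functional $\mathbf{b}\mapsto\tr(\mathsf{g}(\bx,\sigma)\mathbf{b})$ have Hilbert--Schmidt norm at most $2|\bx||\sigma|$.

\begin{lem}\label{lem:apriori}
The pairs $\bx,\check\bx,\bz,\check\bz,\Ph,G$ are $\Os(1)$. For every $q\ge2$, the event $\Omega_n$ that the cap is active at some time in either system has probability at most $\Cc n^{-q}$. Moreover $G-\Ph=\Os(n^{-1})$.
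\end{lem}
\begin{proof}
We have $\|\bx_0\|_q\le\|x^1_0\|_q\le\Cc$, so Lemma \ref{lem:lin} applied to \eqref{eq:bx} gives $\bx=\Oo(1)$ and $\tilde\bx_t-\tilde\bx_s=\Oo(|t-s|^{1/2})$. The maps $\bx\mapsto\phi(|\bx|^2)\bx\bx^\top$ and $\bx\mapsto\phi(|\bx|^2)\bx\bx^\top S\bx$ are continuous, are $\Cc$-Lipschitz on the ball $|\bx|^2\le2\rho$, and vanish outside it. Hence $G$, $\sigma(G)$ and $a(G)\bx$ are globally $\Cc$-Lipschitz functions of $\bx$. By \eqref{eq:bdg},
$$
\|\tilde\bx^f_t-\tilde\bx^c_t\|_q^2\le\Cc\int_0^t\|\bx^f_s-\bx^c_s\|_q^2ds\le\Cc\int_0^t\|\tilde\bx^f_s-\tilde\bx^c_s\|_q^2ds+\Cc h .
$$
Gr\"onwall's lemma yields $\bx=\Os(1)$, and so $G,\Ph=\Os(1)$. Lemma \ref{lem:rules}(iii) gives $\bz=\Os(1)$. The claims for $\check\bx,\check\bz$ follow because $\check\bx-\bx$ and $\check\bz-\bz$ are $\Oo(h^{1/2})$.

Consider one of the two systems, with $r_k$ from \eqref{eq:rho}. Let $p_k=\tr\Ph_k$ and let $\mathcal{T}_k$ be the trace of the stochastic integral in \eqref{eq:Ph}. By \eqref{eq:bdg},
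$$
\zeta:=|p_0-\tr\mathcal{P}_0|+\max_k|\mathcal{T}_k|=\Oo(n^{-1/2}).
$$
By \eqref{eq:trace}, $p_k-r_k\le\zeta+\Delta\sum_{i<k}[\psi_\Delta(p_i)-\psi_\Delta(r_i)]$. Suppose that $k_*$ is the first index with $p_{k_*}>\rho$. As $\psi_\Delta$ is increasing and $\Cc$-Lipschitz on $[0,\rho]$,
$$
(p_k-r_k)_+\le\zeta+\Cc\Delta\sum_{i<k}(p_i-r_i)_+,\qquad k\le k_* .
$$
Thus $1\le p_{k_*}-r_{k_*}\le\Cc\zeta$, and Markov's inequality of order $2q$ bounds $\mathbb{P}(\Omega_n)$.

Finally, $G-\Ph$ is $\Os(1)$ and both of its members vanish outside $\Omega_n$. The last claim follows from $\|u\mathbf{1}_{\Omega_n}\|_q\le\|u\|_{2q}\,\mathbb{P}(\Omega_n)^{1/(2q)}\le\Cc n^{-1}\|u\|_{2q}$.
\end{proof}

We now linearize \eqref{eq:Ph} around $P$. Expansions of this kind for continuous-time Riccati diffusions are developed in \cite{BDN20}. Here we also need to control how the remainder changes with the level. Put
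$$
\mathcal{J}M=(\kappa-\theta)(MSP+PSM)-\Delta\theta\big(MSPa(P)^\top+a(P)PSM\big),\qquad\mathcal{L}=\mathcal{K}_\Delta(P)+\mathcal{J},
$$
and let $\Lambda$ solve
\begin{equation}\label{eq:Lam}
\Lambda_t=\Ph_0-\mathcal{P}_0+\int_0^{\tau(t)}\big\{\mathcal{L}_s\Lambda_sds+n^{-1/2}\mathsf{g}(\check\bz_s,\sigma(P_s))d\bB_s\big\}.
\end{equation}
The operators $\mathcal{J},\mathcal{L}$ are deterministic, are $\Os(1)$, and preserve symmetry. By linearity $\Lambda=\frac1n\sum_{i=1}^n\lambda(\omega^i)$, where $\lambda$ is the solution for $n=1$, and $\EE[\lambda]=0$.

\begin{proposition}\label{prop:exp}
We have $\Lambda=\Os(n^{-1/2})$ and $G-P-\Lambda=\Os(n^{-1})$.
\end{proposition}
\begin{proof}
The first claim is Lemma \ref{lem:rules}(iii). Let $D=\Ph-P$ and $E=G-P$, so that $E-D=\Os(n^{-1})$ by Lemma \ref{lem:apriori}. Subtracting \eqref{eq:Prec} from \eqref{eq:Ph} and using $a(G)=a(P)-\theta ES$, we get
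\begin{equation}\label{eq:Deq}
D_t=D_0+\int_0^{\tau(t)}\big\{(\mathcal{L}_sD_s+\mathcal{R}_s)ds+n^{-1/2}\mathsf{g}(\check\bx_s,\sigma(G_s))d\bB_s\big\},
\end{equation}
where $D_0=\Oo(n^{-1/2})$ by \eqref{eq:bdg}, and
\begin{align*}
\mathcal{R}={}&\mathcal{J}(E-D)+\kappa ESE+\Delta\theta^2ESPSE\\
&-\theta(ESD+DSE)-\Delta\theta\big(ESDa(G)^\top+a(P)DSE\big).
\end{align*}

We bound $\mathcal{R}$ in three passes. First, $|E|\le2\rho$, so $|\mathcal{R}|\le\Cc(|D|+|E-D|)$. Gr\"onwall's lemma and \eqref{eq:bdg} then give $D,E=\Oo(n^{-1/2})$.

Second, every term of $\mathcal{R}$ except the first has two factors from $\{D,E\}$, and its other factors are $\Os(1)$. The pairs $D,E$ are both $\Oo(n^{-1/2})$ and $\Os(1)$. Lemma \ref{lem:rules}(i) therefore gives $\mathcal{R}=\Os(n^{-1/2})$, and Lemma \ref{lem:rules}(iii) applied to \eqref{eq:Deq} gives $D,E=\Os(n^{-1/2})$.

Third, inserting this back into $\mathcal{R}$ gives $\mathcal{R}=\Os(n^{-1})$.

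It remains to compare the stochastic integrals. The pair $\bx-\bz$ starts at zero and solves \eqref{eq:lin} with $\mathcal{A}=a(P)$ and forcing
$$
-\theta ES\bx\,ds+n^{-1/2}(\sigma(G)-\sigma(P))d\bB ,\qquad \sigma(G)-\sigma(P)=[\,0,\ -\kappa EH^\top].
$$
So $\bx-\bz=\Os(n^{-1/2})$. The same holds for $\check\bx-\check\bz$, which differs from it by $\Oo(h^{1/2}n^{-1/2})$. By bilinearity, $\mathsf{g}(\check\bx,\sigma(G))-\mathsf{g}(\check\bz,\sigma(P))=\Os(n^{-1/2})$. Subtracting \eqref{eq:Lam} from \eqref{eq:Deq}, we see that $D-\Lambda$ solves \eqref{eq:lin} with $\mathcal{A}=\mathcal{L}$ and forcing $\Os(n^{-1})$. Hence $D-\Lambda$, and with it $E-\Lambda$, is $\Os(n^{-1})$.
\end{proof}

The antithetic cancellation is needed only for $\Lambda$, which is an average of independent terms. We write $\bar u=\frac12(u^f+u^a)$.

\begin{proposition}\label{prop:anti}
The piecewise linear interpolants of $\bar\Lambda$ and $\Lambda^c$ differ by $\Oo(hn^{-1/2})$.
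\end{proposition}
\begin{proof}
By \eqref{eq:bdg} it is enough to take $n=1$. Both interpolants are linear between fine grid points, so we have to show that $u=\lambda$ satisfies
\begin{equation}\label{eq:good}
\bar u_{2k}=u^c_k+\Oo(h),\qquad\bar u_{2k+1}=\tfrac12(u^c_k+u^c_{k+1})+\Oo(h).
\end{equation}
Subscripts are now grid indices. We prove \eqref{eq:good} in turn for $z$, for $v=zz^\top-P$ and for $w=\lambda-v$. All three are $\Os(1)$. Write $\mathsf{a}=a(P)$ and $\mathsf{s}=\sigma(P)$. By Lemma \ref{lem:P}, the fine values of $\mathsf{a},\mathsf{s},\mathcal{J},\mathcal{L}$ at the indices $2k$ and $2k+1$ are within $\Cc h$ of their coarse values at $k$.

The sequence $\bar z$ solves the fine recursion \eqref{eq:z} with both increments of the $k$th coarse cell replaced by $\frac12\delta B^c_k$. Composing two steps,
$$
\bar z_{2k+2}=(I+2h\mathsf{a}^c_k)\bar z_{2k}+\mathsf{s}^c_k\delta B^c_k+\varsigma_k\delta B^c_k+\Oo(h^2),
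$$
with $\varsigma_k$ deterministic and $|\varsigma_k|\le\Cc h$. The partial sums of the last two terms are $\Oo(h)$, so Gr\"onwall's lemma gives $\bar z_{2k}=z^c_k+\Oo(h)$. Both $\bar z_{2k+1}$ and $\frac12(z^c_k+z^c_{k+1})$ equal $z^c_k+\frac12\mathsf{s}^c_k\delta B^c_k+\Oo(h)$. This proves \eqref{eq:good} for $z$.

For $v$ we use the identity
$$
\tfrac12(uu^\top+u'u'^\top)=\tfrac14(u+u')(u+u')^\top+\tfrac14(u-u')(u-u')^\top .
$$
Apply it to $(z^f_i,z^a_i)$ and to $(z^c_k,z^c_{k+1})$. In both cases $u-u'=\Oo(h^{1/2})$, so the last term is $\Oo(h)$. Thus $zz^\top$ inherits \eqref{eq:good} from $z$. As $P$ satisfies \eqref{eq:good} by Lemma \ref{lem:P}, so does $v$.

The computation leading to \eqref{eq:Ph} shows that $v$ solves \eqref{eq:Lam} with $\mathcal{K}_\Delta(P)$ in place of $\mathcal{L}$. Hence $w_0=0$ and $w_{i+1}=w_i+\Delta(\mathcal{L}_iw_i+\mathcal{J}_iv_i)$, so the increments of $w$ are $\Oo(h)$. Averaging, composing two fine steps, and using \eqref{eq:good} for $v$,
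$$
\bar w_{2k+2}=\bar w_{2k}+2h(\mathcal{L}^c_k\bar w_{2k}+\mathcal{J}^c_kv^c_k)+\tfrac h2\mathcal{J}^c_k(v^c_{k+1}-v^c_k)+\Oo(h^2).
$$
Up to $\Oo(h)$, the increment $v^c_{k+1}-v^c_k$ is a martingale difference of order $\Oo(h^{1/2})$. By \eqref{eq:bdg} the partial sums of the last two terms are $\Oo(h)$, and Gr\"onwall's lemma gives $\bar w_{2k}=w^c_k+\Oo(h)$. The odd indices follow from the size of the increments of $w$. Hence $\lambda=v+w$ satisfies \eqref{eq:good}.
\end{proof}

The decomposition $\lambda=v+w$ also shows that $\Lambda$ depends on the Brownian motions only through their increments on its own grid. In particular $\Lambda^c$ is unchanged by the antithetic exchange.

\section{Analysis for MLEnKBF NC Estimators}\label{app:C}

\subsection{Expansion of the level increments}
Let $d_{l,j}=\Uf_j(P^l)-\Uf_j(P^{l-1})$. By Lemmas \ref{lem:P} and \ref{lem:func}(i), $d_{l,j}=\Oo(\Delta_l)$. For $l=0$ this is the bound $\Uf_j(P^0)=\Oo(1)$, which follows from \eqref{eq:intform}.

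\begin{proposition}\label{prop:inc}
Let $l\in\mathbb{N}_0$.
\begin{enumerate}
\item[(i)] For $N\ge2$ we have $\Ut^{N,l}_T-\Ut^l_T=\Oo(N^{-1/2})$ and
$$
[\Ut^{N,l}_T-\Ut^{N,l-1}_T]-[\Ut^l_T-\Ut^{l-1}_T]=\Psi_l+\Oo(\Delta_l^{1/2}N^{-1}),\qquad\Psi_l=\Oo(\Delta_l^{1/2}N^{-1/2}).
$$
The same holds with $\Ub$ in place of $\Ut$.
\item[(ii)] For $n\ge1$ and $\max(l,1)\le j\le\infty$,
$$
\mathcal{D}^{l,j}(\omega^{1:n})-d_{l,j}=\Psi_l+\Oo(\Delta_l^{1/2}n^{-1}),\qquad\Psi_l=\frac1n\sum_{i=1}^n\varphi_{l,j}(\omega^i,Y)=\Oo(\Delta_ln^{-1/2}),
$$
where $\varphi_{l,j}$ does not depend on $n$.
\end{enumerate}
In each case $\Psi_l$ is a function of $Y$ and the inputs, and $\EE[\Psi_l|\mathscr{F}_T]=0$.
\end{proposition}
\begin{proof}
Let $l\ge1$. We treat the two cases together. In case (i) set $\tau=(\tau_l,\tau_{l-1})$, $n=N-1$ and $\vartheta=N^{-1/2}$. In case (ii) set $\tau=(\tau_j,\tau_j)$ and $\vartheta=0$. In this proof $G_s,P_s,\Lambda_s$ denote the linear interpolants evaluated at $\tau(s)$, and $E=G-P$. By Lemma \ref{lem:rules}(ii) the orders found in Appendix \ref{app:B} still hold. We use the filtration generated by $\mathscr{F}_t$, by $x^0_0$ and $(B^0_s)_{s\le t}$, and by the whole of $\omega^{1:n}$. In it the interpolants are adapted and $(\nu,B^0)$ is a Brownian motion.

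In both cases the simulated means solve
$$
m_t=\mathcal{M}_0+\vartheta x^0_0+\int_0^{\tau(t)}\big\{(A-GS)m\,ds+GH^\top dy+\vartheta\sigma(G)dB^0\big\}.
$$
Let $\mu$ solve this equation with $(P,0)$ in place of $(G,\vartheta)$, and put $d\iota=dy-H\mu\,ds$. By Lemma \ref{lem:rules}(iii), $\mu=\Os(1)$. The error $e=m-\mu$ satisfies the first equation below, and we define its linear part $e'$ by the second:
\begin{align*}
e_t&=\vartheta x^0_0+\int_0^{\tau(t)}\big\{(A-GS)e\,ds+EH^\top d\iota+\vartheta\sigma(G)dB^0\big\},\\
e'_t&=\vartheta x^0_0+\int_0^{\tau(t)}\big\{(A-PS)e'ds+\Lambda H^\top d\iota+\vartheta\sigma(P)dB^0\big\}.
\end{align*}
By Proposition \ref{prop:exp} and Lemma \ref{lem:rules}, both are $\Os(n^{-1/2})$. Their difference solves \eqref{eq:lin} with $\mathcal{A}=A-PS$ and forcing
$$
-ESe\,ds+(E-\Lambda)H^\top d\iota+\vartheta(\sigma(G)-\sigma(P))dB^0,
$$
so $e-e'=\Os(n^{-1})$.

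Let $\Upsilon$ denote \eqref{eq:ups} on the grid of $\tau$, which is linear in its argument. The log-NC computed from $(m,G)$, minus the one computed from $(\mu,P)$, equals $\Psi+\varrho$, where
$$
\Psi=\int_0^T\langle He',d\iota\rangle+\Upsilon(\Lambda),\qquad
\varrho=\int_0^T\langle H(e-e'),d\iota\rangle-\frac12\int_0^T|He|^2ds+\Upsilon(E-\Lambda).
$$
Apply Lemma \ref{lem:rules}(iii) with $\mathcal{A}=0$ to the integrals, and \eqref{eq:upsbound} to the terms in $\Upsilon$. This gives
\begin{equation}\label{eq:orders}
\Psi=\Oo(n^{-1/2}),\quad\varrho=\Oo(n^{-1}),\quad\Psi^f-\Psi^c=\Oo(h^{1/2}n^{-1/2}),\quad\varrho^f-\varrho^c=\Oo(h^{1/2}n^{-1}).
\end{equation}
Each member of $\Psi$ is a linear form, with $\mathscr{F}_T$-measurable coefficients having all moments, in the finitely many grid values of $\Lambda$ and, in case (i), in $x^0_0$ and the $\delta B^0_k$. These variables are centered and independent of $Y$, so $\EE[\Psi|\mathscr{F}_T]=0$. This proves (i) with $\Psi_l=\Psi^f-\Psi^c$. For $\Ub$, omit the terms in $\Upsilon$.

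In case (ii), \eqref{eq:orders} also holds with $a$ in place of $f$, by equality in law. So the expansion holds with $\Psi_l=\bar\Psi-\Psi^c$. This has the stated form, because $\Lambda=\frac1n\sum_i\lambda(\omega^i)$ and the coefficients of the linear forms do not involve $n$. To bound it, note that the three means use the same data grid. Hence $\mu^a=\mu^f$, and $\mu^f-\mu^c=\Oo(h)$ by Lemma \ref{lem:func}(i). The process $u=\frac12(e'^f+e'^a)-e'^c$ solves \eqref{eq:lin} with $\mathcal{A}=A-P^fS$ and forcing
$$
(\bar\Lambda-\Lambda^c)H^\top d\iota^f-(P^f-P^c)Se'^c\,ds-\Lambda^cS(\mu^f-\mu^c)ds .
$$
By Proposition \ref{prop:anti} and Lemma \ref{lem:P} this forcing is $\Oo(hn^{-1/2})$, and so is $u$. Therefore
$$
\Psi_l=\int_0^T\langle Hu,d\iota^f\rangle-\int_0^T\langle Se'^c,\mu^f-\mu^c\rangle ds+\Upsilon(\bar\Lambda-\Lambda^c)=\Oo(hn^{-1/2}).
$$
For $l=0$, both claims are the first two bounds of \eqref{eq:orders} for the coarse member of the pair with $l=1$.
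\end{proof}

Proposition \ref{prop:sl} follows from Proposition \ref{prop:inc}(i) and Lemma \ref{lem:apriori}.

\subsection{Proof of Theorem \ref{thm:ml}}
\begin{proof}
The levels use independent inputs, so $\Psi_0,\dots,\Psi_L$ are independent and centered given $\mathscr{F}_T$. In particular they are martingale differences. Summing Proposition \ref{prop:inc}(i) over $l$ and using \eqref{eq:bdg},
$$
\|\Ut^{ML}_T-\Ut^L_T\|_q\le\Cc\Big(\sum_{l=0}^L\frac{\Delta_l}{N_l}\Big)^{1/2}+\Cc\sum_{l=0}^L\frac{\Delta_l^{1/2}}{N_l},
$$
and likewise for $\Ub$. Let $v=\max_l\Delta_l/N_l$. Then $\Delta_l^{1/2}/N_l\le\min\{\Delta_l^{1/2},v\Delta_l^{-1/2}\}$. Splitting the last sum according to whether $\Delta_l\le v$ gives two geometric series, whose total is at most $7v^{1/2}$. The second term is therefore absorbed by the first, and Proposition \ref{prop:bias} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}
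\begin{proof}
Given $\mathscr{F}_T$, the level increments are independent and $\Ub_T$ is constant. The MSE is thus at least the sum of their expected conditional variances. Fix $l\ge1$ and write $h=\Delta_l$, $N=N_l$. Let $W^0$ be the first $d_x$ coordinates of $B^0$, and decompose its fine increments as
$$
\delta W^0_{2k}=\tfrac12\delta W^{0,c}_k+\beta_k,\qquad\delta W^0_{2k+1}=\tfrac12\delta W^{0,c}_k-\beta_k .
$$
The $\beta_k$ are i.i.d.\ $\mathcal{N}(0,\frac h2I)$. They are independent of the $\sigma$-field $\mathscr{A}$ generated by $Y$, $\omega^{1:n}$, $x^0_0$, the coarse increments $\delta W_k^{0,c}$ and the remaining coordinates of $B^0$. The coarse estimator, $G^f$ and $\Upsilon_l(G^f)$ are $\mathscr{A}$-measurable. By \eqref{eq:m} the fine mean is affine in $\beta$, so the level increment is a polynomial of degree at most two in $\beta$. Its odd and even parts are uncorrelated given $\mathscr{A}$. Its expected variance given $\mathscr{F}_T\subset\mathscr{A}$ is therefore at least
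$$
\frac h2\sum_{k<T/(2h)}\EE[|\gamma_k|^2],\qquad\gamma_k=\nabla_{\beta_k}\Ub^{N,l}_T\big|_{\beta=0}.
$$

Let $\Phi_i=I+h(A-G^f_iS)$. The derivative of $N^{1/2}m^f_i$ in $\beta_k$ is zero for $i\le2k$ and is $Q^{1/2}$ for $i=2k+1$. For larger $i$ it is
$$
\Theta_{i,k}=\Phi_{i-1}\cdots\Phi_{2k+2}(\Phi_{2k+1}-I)Q^{1/2},
$$
which is independent of $Y$ and satisfies $|\Theta_{i,k}|\le\Cc h$. At $\beta=0$ the fine mean is $m^\circ_i=\EE[m^f_i|\mathscr{A}]=\Oo(1)$. Put $\chi_i=H^\top\delta y_i-hSm^\circ_i=H^\top\delta\nu_i+\Oo(h)$. By the chain rule and \eqref{eq:bdg},
$$
N^{1/2}\gamma_k=Q^{1/2}\chi_{2k+1}+\sum_{2k+2\le i<T/h}\Theta_{i,k}^\top\chi_i=Q^{1/2}H^\top\delta\nu_{2k+1}+\Oo(h).
$$
The leading term has second moment $h\tr(SQ)$. Hence $N\EE[|\gamma_k|^2]\ge\frac12h\tr(SQ)$ for all $k$, once $l\ge l_0$. Summing over $k$ gives $Th\tr(SQ)/(8N)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
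\begin{proof}
All levels use the data level $L$, so $\sum_{l=0}^Ld_{l,L}=\Uf_L(P^L)=\Ut^L_T$. Sum Proposition \ref{prop:inc}(ii) over $l$ and apply \eqref{eq:bdg} to the martingale differences $\Psi_l$. This gives
$$
\|U^A_T-\Ut^L_T\|_q\le\Cc\Big(\sum_{l=0}^L\frac{\Delta_l^2}{N_l}\Big)^{1/2}+\Cc\sum_{l=0}^L\frac{\Delta_l^{1/2}}{N_l},
$$
and the error bound follows from Proposition \ref{prop:bias}. For the stated parameters $\epsilon/2<\Delta_L\le\epsilon$, and
$$
\sum_{l=0}^L\frac{\Delta_l^2}{N_l}\le\epsilon^2\sum_{l=0}^L\Delta_l^{1/2}\le4\epsilon^2,\qquad
\sum_{l=0}^L\frac{\Delta_l^{1/2}}{N_l}\le\epsilon^2\sum_{l=0}^L\Delta_l^{-1}\le4\epsilon .
$$
Each level runs at most three ensembles and three means. The cost is thus at most
$$
3T\sum_{l=0}^L\Big(\frac{N_l}{\Delta_l}+\frac1{\Delta_L}\Big)\le3T\Big(\epsilon^{-2}\sum_{l=0}^L\Delta_l^{1/2}+\frac{L+3}{\Delta_L}\Big)\le\Cc\epsilon^{-2}.\qedhere
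$$
\end{proof}

\subsection{Proof of Theorem \ref{thm:unb}}
\begin{proof}
Let $G$ be any of the covariance paths in $\mathcal{D}^l(\omega^{1:n})$, and let $j=l+\log_2n$. By Lemma \ref{lem:apriori} the grid increments of $G$ are $\Oo(\Delta_l^{1/2})$, so $\EE\int_0^T|\partial_tG|^2dt\le\Cc\Delta_l^{-1}$. As $G$ is independent of $Y$, Lemma \ref{lem:func}(ii) applies conditionally on $G$ and gives
$$
\|\Uf_j(G)-\Uf_\infty(G)\|_2\le\Cc\Delta_j\Delta_l^{-1/2}=\Cc\Delta_l^{1/2}n^{-1}.
$$
Combining this with Proposition \ref{prop:inc}(ii) at data level $\infty$,
\begin{equation}\label{eq:final}
\Big\|\mathcal{D}^l(\omega^{1:n})-d_{l,\infty}-\frac1n\sum_{i=1}^n\varphi_{l,\infty}(\omega^i,Y)\Big\|_2\le\Cc\Delta_l^{1/2}n^{-1}.
\end{equation}
For $p\ge1$, both $d_{l,\infty}$ and the terms $\varphi_{l,\infty}$ cancel in $\Xi_{l,p}$. For $p=0$ they contribute $\Oo(\Delta_l)$. Since $n_{l,p}\ge2^p\Delta_l^{-1/2}$, in all cases
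$$
\|\Xi_{l,p}\|_2\le\Cc\,2^{-l-p}.
$$
The cost of $\Xi_{l,p}$, including the means, is at most $\Cc n_{l,p}/\Delta_l\le\Cc2^{3l/2+p}$. Hence both $\EE[|U^\star_T|^2]=\sum_{l,p}\|\Xi_{l,p}\|_2^2/\pi_{l,p}$ and the expected cost are bounded by $\Cc\sum_{l,p}2^{-l/4-p/2}\le\Cc$.

Finally, $\EE[U^\star_T|\mathscr{F}_T]=\sum_{l,p}\EE[\Xi_{l,p}|\mathscr{F}_T]$, and the series converges absolutely in $\mathbb{L}_2$. The two half-ensembles have the same law given $\mathscr{F}_T$, so the sum over $p\le p'$ telescopes to $\EE[\mathcal{D}^l(\omega^{1:n_{l,p'}})|\mathscr{F}_T]$. By \eqref{eq:final} this tends to $d_{l,\infty}$ in $\mathbb{L}_2$ as $p'\to\infty$. The sum over $l\le L$ is then $\Uf_\infty(P^L)$, which tends to $\Uf_\infty(\mathcal{P})=\Ub_T$ in $\mathbb{L}_2$ by Lemmas \ref{lem:P} and \ref{lem:func}(i).
\end{proof}

\end{document}
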